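# A Telescoping Proof of the Regret Guarantee for Interactive Greedy Search on Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbou, Leroy, Lust and Perny (2021a) showed that, for an additive but imprecisely known utility on a matroid of rank $r$, greedy choices with max regret at most $\delta/r$ produce a base with max regret at most $\delta$. We prove this result by summing one inequality, obtained directly from the matroid axioms. The proof needs no auxiliary base, case analysis, sorting or exchange bijection. The same inequality gives their guarantee for interactive local search whenever that algorithm stops, and removes the exchange theorem from its proof. A five-element example shows that the stopping condition cannot be dropped when $\delta>0$.

## Introduction

Greedy search builds a solution one element at a time and never revises a choice. On a matroid with known additive weights, it finds an optimal base (Rado 1957; Gale 1968; Edmonds 1971). In decision support, however, the weights express the preferences of a Decision Maker (DM) and have to be learned through queries. A common policy is to stop asking once some alternative has a small worst-case regret (Boutilier et al. 2006).

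Benabbou et al. (2021a) apply this policy at each step of a greedy algorithm and of a local search algorithm, and later extend both to submodular utilities (Benabbou et al. 2021b). In the additive case, they prove that a tolerance of $\delta/r$ per step leads to a regret of at most $\delta$. Their greedy proof maintains an auxiliary base subject to three conditions, through an induction with three cases. Their local search proof invokes an exchange theorem (Greene and Magnanti 1975).

Inexact choices on matroids have also been studied in other settings. Kveton et al. (2014) analyze matroid bandits through a bijection between two bases, and Horel and Singer (2016) use an exchange bijection for approximately submodular functions. Chen, Gupta and Li (2016) reduce approximate optimality to exact optimality by perturbing the weights. The shortest earlier route we know to the greedy guarantee adapts the textbook proof, which sorts a competing base by weight (Oxley 2006).

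Our observation is that there is no need to follow a competing base at all. Let $m_k$ be the largest weight of an independent set of size $k$. We compare the $k$-th accepted element with the number $m_k-m_{k-1}$, and these numbers add up to the optimum. The algorithms and the two guarantees are due to Benabbou et al. (2021a), and our use of the augmentation axiom is the classical one. What we contribute is the shorter argument, together with an example on termination.

The next section fixes the notation. We then treat greedy search and local search in turn, and finish by comparing our proof with earlier ones.

## Matroids and Regret-Based Elicitation

**Matroids.** We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. A matroid consists of a finite set $\mathcal S$ and a nonempty family $\mathcal I\subseteq 2^{\mathcal S}$ of *independent sets* such that:

- $(A_1)$ subsets of independent sets are independent;
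- $(A_2)$ whenever $X,Y\in\mathcal I$ and $|X|<|Y|$, some $y\in Y\setminus X$ satisfies $X+y\in\mathcal I$.

The maximal independent sets are the *bases*, and they form the family $\mathcal B$. By $A_2$ they have a common size $r$, the *rank*. We assume $r\ge1$.

**Preferences.** The DM's utility is additive: $w(X)=\sum_{e\in X}w(e)$. We only know a set $W$ of additive functions that contains it. A query asks the DM to compare two subsets of $\mathcal S$, and the answer removes from $W$ the functions that contradict it. Thus $W$ can only shrink. We make no assumption on the shape of $W$ or on the signs of the weights.

**Definition 1.** *For a set $X\subseteq \mathcal S$ and a family $\mathcal F$ of subsets of $\mathcal S$, the max regret and the minimax regret are*

$$MR(X,\mathcal F,W)=\sup_{Y\in\mathcal F,\;w\in W}\big(w(Y)-w(X)\big),\qquad MMR(\mathcal F,W)=\min_{X\in\mathcal F}MR(X,\mathcal F,W).$$

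Elements are identified with singletons, and $\sup\emptyset=-\infty$. A tolerance $\delta\ge 0$ is fixed throughout.

Queries may be chosen in any way, provided none is repeated. The query loops below then always end. Indeed, once all members of $\mathcal F$ have been compared in pairs, the transitive closure of the answers is a complete preorder respected by every $w\in W$, and a top member has max regret zero.

## The Interactive Greedy Algorithm

Algorithm 1 is the greedy procedure of Benabbou et al. (2021a). The set $X$ holds the accepted elements, and $E$ holds those not yet examined.

**Algorithm 1: Interactive greedy search**

```
1  X ← ∅;  E ← S
2  while |X| < r do
3      while MMR(E, W) > δ/r do query a pair from E and update W
4      select any e ∈ E with MR(e, E, W) ≤ δ/r
5      if X + e ∈ I then X ← X + e
6      E ← E − e
7  return X
```

**Proposition 1.** *For every matroid, every set $W$ of additive utilities as above and every $\delta\ge0$, Algorithm 1 outputs a base $B$, and $MR(B,\mathcal B,W)\le\delta$ for the final set $W$.*

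*Proof.* At any step, every $y\notin X$ with $X+y\in\mathcal I$ is still in $E$, since by $A_1$ it would have been accepted had it been examined earlier. By $A_2$, such a $y$ exists while $|X|<r$. Hence $E$ does not run out, and the algorithm stops with a base $B=\{b_1,\dots,b_r\}$, indexed in order of acceptance.

Fix $w$ in the final set $W$, and let $m_k$ be the largest weight of an independent set of size $k$. For $1\le k\le r$, apply $A_2$ to $X=\{b_1,\dots,b_{k-1}\}$ and a set $Y$ attaining $m_k$. This gives $y\in Y\setminus X$ with $X+y\in\mathcal I$. Since $Y-y$ is independent,

$$m_k-m_{k-1}\;\le\; w(Y)-w(Y-y)\;=\;w(y). \tag{1}$$

When $b_k$ was selected, $y$ was in $E$ and $w$ was in $W$, so $w(y)\le w(b_k)+\delta/r$ by line 4. Summing over $k$, with $m_0=0$, gives $m_r\le w(B)+\delta$. As $m_r$ is the weight of a best base, the result follows. $\square$

Note that stopping the sum at $k$ gives a guarantee during the run: the first $k$ accepted elements are within $k\delta/r$ of every independent set of size $k$.

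Benabbou et al. also allow $r$ to be replaced in the algorithm by an upper bound $\bar r$. The loop must then stop when $E$ is empty, and the same proof bounds the regret by $r\delta/\bar r\le\delta$.

The bound of Proposition 1 can be attained:

**Example 1.** Let $\mathcal S$ have $2r$ elements, and let the independent sets be those of size at most $r$. Let $W=\{w\}$, where $w$ gives weight $1$ to half of the elements and $1+\delta/r$ to the others. Line 4 allows the $r$ elements of weight $1$ to be selected first. They form a base with regret exactly $\delta$.

## The Interactive Local Search Algorithm

Let $N_B$ be the set of bases obtained from a base $B$ by replacing exactly one element. Algorithm 2 is the local search procedure of Benabbou et al. (2021a).

**Algorithm 2: Interactive local search**

```
1  B ← any initial base
2  loop
3      while MMR(N_B ∪ {B}, W) > δ/r do ask a query and update W
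4      if MR(B, N_B, W) ≤ δ/r then return B
5      B ← any B' ∈ N_B minimizing MR(B', N_B ∪ {B}, W)
```

Inequality (1) used only that $X$ is an independent set of size $k-1$, so it applies here as well.

**Proposition 2.** *Under the assumptions of Proposition 1, if Algorithm 2 stops, then its output $B$ satisfies $MR(B,\mathcal B,W)\le\delta$ for the final set $W$.*

*Proof.* Fix $w$ in the final set $W$, define $m_k$ as before, and write $B=\{b_1,\dots,b_r\}$ with $w(b_1)\ge\dots\ge w(b_r)$. For $1\le k\le r$, let $X=\{b_1,\dots,b_{k-1}\}$, and take $y\notin X$ with $X+y\in\mathcal I$ satisfying (1).

By $A_2$, we can extend $X+y$ to a base using elements of $B$. This base is $B-b_j+y$ for some $j\ge k$, where $b_j=y$ if $y\in B$. It is either $B$ or a member of $N_B$, so line 4 gives $w(y)-w(b_j)\le\delta/r$. Therefore

$$m_k-m_{k-1}\;\le\; w(y)\;\le\; w(b_j)+\delta/r\;\le\; w(b_k)+\delta/r .$$

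Summing over $k$ gives $m_r\le w(B)+\delta$. $\square$

Note that Algorithm 2 always stops when $\delta=0$. In that case, a move from $B$ to $B'$ occurs only if the minimax regret in line 3 is zero and $B$ does not attain it, so that $B'$ does. Then $w(B')\ge w(B)$ for all $w\in W$, and the inequality is strict for some $w\in W$ because the test in line 4 failed. There are finitely many queries, and once $W$ stops changing no base can be visited twice.

The original statement does not mention the stopping condition, but its proof also concerns only runs that stop. The condition is needed when $\delta>0$:

**Example 2.** Consider the spanning trees of a triangle with sides $x,a,b$, to which we add an edge $a'$ parallel to $a$ and an edge $b'$ parallel to $b$. Let $\delta=4$, so that $\delta/r=2$. Let $W$ be the convex hull of the following three functions:

| | $x$ | $a$ | $a'$ | $b$ | $b'$ |
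|---|---|---|---|---|---|
| $w_1$ | 1 | 2 | 1 | 3 | 4 |
| $w_2$ | 1 | 3 | 4 | 2 | 1 |
| $w_3$ | 4 | 1 | 1 | 1 | 1 |

Start from $B=\{x,a\}$. By linearity, max regrets are attained at $w_1$, $w_2$ or $w_3$. The weights of $B$ and its five neighbors, and their max regrets within $N_B\cup\{B\}$, are:

| | $\{x,a\}$ | $\{x,b\}$ | $\{x,a'\}$ | $\{x,b'\}$ | $\{a,b\}$ | $\{a,b'\}$ |
|---|---|---|---|---|---|---|
| $w_1$ | 3 | 4 | 2 | 5 | 5 | 6 |
| $w_2$ | 4 | 3 | 5 | 2 | 5 | 4 |
| $w_3$ | 5 | 5 | 5 | 5 | 2 | 2 |
| $MR$ | 3 | **2** | 4 | 3 | 3 | 3 |

The minimax regret is $2$, so no query is asked. Since $B$ has max regret $3$, the algorithm moves to the unique minimizer $\{x,b\}$. The instance is unchanged if we exchange $a$ with $b$, $a'$ with $b'$, and $w_1$ with $w_2$. The next move therefore leads back to $\{x,a\}$, and the algorithm cycles forever.

## Comparison with Earlier Proofs

We now list the earlier routes to these guarantees and the work that each requires beyond the proofs above.

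**Maintaining an auxiliary base.** Benabbou et al. (2021a) show that, after each step, $X$ extends within $X\cup E$ to a base of bounded regret. They check this invariant separately for a rejected element, an accepted element of that base, and an accepted element outside it. The last case requires rebuilding the base. In our proof there is no base to maintain, and rejections are dealt with in the first sentence.

**Constructing a bijection.** Lemma 1 of Kveton et al. (2014) lists any competing base as $c_1,\dots,c_r$ so that each $\{b_1,\dots,b_{k-1},c_k\}$ is independent. Proposition 1 follows by comparing $c_k$ with $b_k$. Exchange bijections (Brualdi 1969; Greene and Magnanti 1975) play the same role for local search. These lemmas require their own proofs, because the partners $c_k$ must be distinct and exhaust one base. Inequality (1) imposes no relation between the elements $y$ chosen for different values of $k$.

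**Perturbing the weights.** Chen, Gupta and Li (2016) characterize the bases that become optimal when each of their elements receives a bonus $\varepsilon$. Their criterion is that every outside element $e$ be spanned by the elements of the base of weight at least $w(e)-\varepsilon$. With $\varepsilon=\delta/r$ it leads to both guarantees, and the extension step in our proof of Proposition 2 expresses the same condition. However, they derive the criterion from the optimality of the exact greedy algorithm, which our proofs do not assume.

**Sorting a competing base.** This is the closest argument (Rado 1957; Gale 1968; Oxley 2006). One sorts a competing base so that $w(c_1)\ge\dots\ge w(c_r)$ and applies $A_2$ to $\{b_1,\dots,b_{k-1}\}$ and $\{c_1,\dots,c_k\}$. This yields an element $c_j$ with $j\le k$ that is still in $E$, whence $w(c_k)\le w(c_j)\le w(b_k)+\delta/r$. Our proof of Proposition 1 keeps this use of $A_2$, but drops the sorted base, its prefixes and the passage from $c_j$ to $c_k$. The saving is smaller here than for the other routes, since this argument is already short. We have not found the telescoping form in the literature, although for $\delta=0$ it may well be folklore.

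## Conclusion

For additive utilities, the regret guarantee of interactive greedy search follows from one fact: an independent set of size $k-1<r$ can always be extended by an element of weight at least $m_k-m_{k-1}$. The same fact gives the guarantee for every run of interactive local search that stops.

Inequality (1) uses additivity to identify $w(Y)-w(Y-y)$ with the gain from adding $y$ to $X$. For submodular utilities these two quantities can differ in either direction, and we leave open whether a similarly short argument covers that case.

## References

Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021a. Combining preference elicitation with local search and greedy search for matroid optimization. In *Proceedings of AAAI'21*.

Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021b. Interactive optimization of submodular functions under matroid constraints. In *Proceedings of ADT'21*, 307–322.

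Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170(8–9):686–713.

Brualdi, R. A. 1969. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* 1(2):161–167.

Chen, L.; Gupta, A.; and Li, J. 2016. Pure exploration of multi-armed bandit under matroid constraints. In *Proceedings of COLT'16*. arXiv:1605.07162.

Edmonds, J. 1971. Matroids and the greedy algorithm. *Mathematical Programming* 1(1):127–136.

Gale, D. 1968. Optimal assignments in an ordered set: An application of matroid theory. *Journal of Combinatorial Theory* 4(2):176–180.

Greene, C., and Magnanti, T. L. 1975. Some abstract pivot algorithms. *SIAM Journal on Applied Mathematics* 29(3):530–539.

Horel, T., and Singer, Y. 2016. Maximization of approximately submodular functions. In *Proceedings of NIPS'16*. arXiv:2411.10949.

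Kveton, B.; Wen, Z.; Ashkan, A.; Eydgahi, H.; and Eriksson, B. 2014. Matroid bandits: Fast combinatorial optimization with learning. In *Proceedings of UAI'14*. arXiv:1403.5045.

Oxley, J. G. 2006. *Matroid Theory*. Oxford University Press.

Rado, R. 1957. Note on independence functions. *Proceedings of the London Mathematical Society* (3) 7:300–320.
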